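# OPTIMALITY CONDITIONS FOR WEAK SOLUTIONS OF A GENERALIZED BOUSSINESQ MODEL: A DENSE SET OF FORCES, PLANAR FLOWS, AND A THREE-DIMENSIONAL COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control, by a heat source, of Leray–Hopf weak solutions of a Boussinesq system. The viscosity and the thermal conductivity are $C^1_b$ functions of the temperature, bounded away from zero, and no smallness is assumed. We obtain an adjoint state and a minimum principle in three cases:

- in dimensions two and three, at every optimal solution, for a dense set of external forces and heat sources in the predual of the energy space;
- in dimension two, at every optimal solution, for all forces and all square integrable heat sources, away from the initial time (and up to it if the initial temperature is in $H^1_0$);
- in dimension three, on any final time interval where the optimal state satisfies $\nabla u\in L^{5/2}$ and $\nabla\theta\in L^5$.

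A three-dimensional example shows that an adjoint state need not exist for all forces, and that the exponent $5/2$ cannot be lowered.

**Key words.** optimal control, Boussinesq model, Leray–Hopf solutions, minimum principle, calmness.

**AMS subject classifications.** 49K20, 49J20, 35Q35, 76D55

## 1. Introduction.

This paper deals with the optimal heating of an incompressible fluid whose viscosity and thermal conductivity both vary with the temperature. Roughly speaking, we ask whether an optimal heating is still described by an adjoint system when nothing is small and the flow is only a weak solution.

Let $\Omega\subset\mathbb R^N$, $N=2$ or $3$, be a bounded domain, let $Q=(0,T)\times\Omega$, and let $\mathcal U\subset L^2(Q)$ be closed and convex. A control $v\in\mathcal U$ acts on the velocity $u$ and the temperature $\theta$ through

$$
\begin{cases}
u_t-\operatorname{div}(\nu(\theta)\nabla u)+u\cdot\nabla u-\alpha\theta g+\nabla p=h,\qquad \operatorname{div}u=0,\\
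\theta_t-\operatorname{div}(k(\theta)\nabla\theta)+u\cdot\nabla\theta=f+v\quad\text{in }Q,\\
u=0,\quad\theta=0\quad\text{on }(0,T)\times\partial\Omega,\qquad u(0)=u_0,\quad\theta(0)=\theta_0 .
\end{cases}\tag{1.1}
$$

Here $p$ is the pressure, $\nu$ the viscosity, $k$ the conductivity and $\alpha\theta g$ the buoyancy. The force $h$ and the heat source $f$ are given. For targets $u_d,\theta_d$ defined on $\omega_u,\omega_\theta\subset\Omega$, we minimize

$$
J(u,\theta,v)=\frac{\alpha_1}2\int_0^T\!\!\int_{\omega_u}|u-u_d|^2+\frac{\alpha_2}2\int_0^T\!\!\int_{\omega_\theta}|\theta-\theta_d|^2+\frac\mu2\int_Q|v|^2 .\tag{1.2}
$$

Boldrini, Fernández-Cara and Rojas-Medar [3, Theorem 4.1] derived first order optimality conditions for this problem. They take $k$ constant, the data regular and small, and $\mathcal U$ a small ball of $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$; alternatively, they take $T$ small. Every admissible state is then a strong solution. In their last section they leave open the case of weak solutions, and the case $k=k(\theta)$ with Dirichlet conditions.

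Our objective is to treat these two questions together. We take initial data in $L^2$ and minimize over all weak solutions that satisfy the energy inequality. Optimal solutions always exist (Theorem 3.1). Theorem 4.1 gives the adjoint system and the minimum principle in the following cases.

**(a)** $N=2,3$, for every optimal solution, when $(h,f)$ belongs to a dense subset of the forcing space $L^1(L^2)+L^2(H^{-1})$. Neither regularity nor uniqueness of the state is required, and the adjoint state has finite energy.

**(b)** $N=2$, for every optimal solution, every $h$ and every $f\in L^2(Q)$, on each interval $(\tau,T)$ with $\tau>0$. If $\theta_0\in H^1_0(\Omega)$, one may take $\tau=0$.

**(c)** $N=3$, on each interval $(\tau,T)$ where the optimal state satisfies the scale invariant conditions $\nabla u\in L^{5/2}$ and $\nabla\theta\in L^5$. Nothing is asked of the competing states.

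Cases (b) and (c) contain the theorem of [3]. Theorem 4.2 shows that some restriction is necessary when $N=3$. It exhibits a unique optimal solution, with $\theta=0$ and $\nabla u\in L^r(Q)$ for all $r<5/2$, which has no adjoint state in $L^2(0,T;H^1_0)$.

The proof in [3] uses the Dubovitskii–Milyutin formalism, which there requires the linearized state operator to be onto. No such property is available at a weak solution, so we argue differently. For (a), we observe that adding a smooth field to a weak solution changes the forces but preserves the energy inequality. Multipliers therefore exist wherever the optimal value is calm as a function of $(h,f)$, and such points are dense by Ekeland's principle [7]. The use of calmness to obtain multipliers is due to Clarke [6]. See Bonnans and Casas [4] for its use with state constraints, and Lions [13] for the related penalization of singular state equations.

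For (b) and (c), we solve the adjoint system with coefficients of critical integrability. This needs a sharper form of the Stokes pressure estimate of Lorca and Boldrini [14], which for $N=2$ is due to Giorgini, Grasselli and Wu [9]. We then compare the optimal state with arbitrary weak solutions. When $N=2$ this is done by duality. When $N=3$ we couple Serrin's weak–strong argument [16] with an $L^6$ estimate for the temperature. The counterexample is built on the linear instability theorem of Albritton, Brué and Colombo [1].

Let us recall some further related work. Weak and local strong solutions of (1.1) were constructed in [14]. For the unforced system in $\mathbb R^2$, He and Liao [11] proved uniqueness and regularity when $(u_0,\theta_0)\in L^2\times H^1$, and Lemma 4.6 follows their use of the Kirchhoff transform. The condition $\nabla u\in L^{5/2}$ belongs to the regularity class of Beirão da Veiga [2]. For constant coefficients there is an extensive control theory; recent contributions are [10], [12] and [15]. For three-dimensional flows, optimality conditions are usually derived for strong solutions, whose regularity is assumed or enforced by the cost; see Fursikov [8] and Casas and Chrysafinos [5].

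The last section discusses pointwise constraints, localized controls and what remains open.

## 2. Preliminaries and Hypotheses.

The hypotheses listed in §2.1 are in force throughout. We write $Q_\tau=(\tau,T)\times\Omega$. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$, and $\|\cdot\|=\|\cdot\|_2$. The scalar products of $L^2(\Omega)$ and $L^2(Q_\tau)$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_{Q_\tau}$.

As usual, $H$ and $V$ are the closures of the solenoidal test fields in $L^2$ and $H_0^1$, $P$ is the projection onto $H$, and $A=-P\Delta$ is the Stokes operator. On $D(A)=V\cap H^2$, the norm $\|Ay\|$ is equivalent to that of $H^2$. The eigenfunctions $e_j$ of $A$ lie in $W^{2,r}$ for all $r<\infty$, so their gradients are bounded [18, Chapter I].

On a time interval $(\tau,T)$ that will be clear from the context, we set

$$
\begin{aligned}
Y_\sigma&=L^\infty(H)\cap L^2(V),& Y&=L^\infty(L^2)\cap L^2(H^1_0),& \mathcal Y&=Y_\sigma\times Y,\\
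X_\sigma&=L^1(H)+L^2(V'),& X&=L^1(L^2)+L^2(H^{-1}),& \mathcal X&=X_\sigma\times X,
\end{aligned}
$$

and $Z=\{y\in L^2(D(A)):y_t\in L^2(H)\}\subset C([\tau,T];V)$. The spaces in the first line are the duals of the Banach spaces in the second, and carry the dual norms. If $z\in Y$ and $z_t\in X$, then $z\in C([\tau,T];L^2)$, and integration by parts in time is valid for two such functions. The same holds for $Y_\sigma$ and $X_\sigma$.

Put $\ell=N+2$ and $s=2\ell/N$, so that $1/\ell+1/s=1/2$. The Gagliardo–Nirenberg inequality

$$\|z\|_s\le C\|z\|^{2/\ell}\|z\|_{H^1}^{N/\ell}\tag{2.1}$$

gives $Y\subset L^s(Q_\tau)$ and, by duality, $L^{s'}(Q_\tau)\subset X$.

We say that $(u,\theta)\in\mathcal Y$ is *of class $\mathcal R$ on $(\tau,T)$* if

$$R(u,\theta):=\|u\|_{Y_\sigma}+\|\nabla u\|_{L^{\ell/2}(Q_\tau)}+\|\nabla\theta\|_{L^\ell(Q_\tau)}<\infty .$$

In that case the weight $E=|u|+|\nabla u|^{1/2}+|\nabla\theta|$ satisfies, for every $\epsilon>0$,

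$$\|E(t)z\|^2\le\epsilon\|z\|_{H^1}^2+m_\epsilon(t)\|z\|^2\qquad\forall z\in H^1(\Omega),\tag{2.2}$$

where $\|m_\epsilon\|_{L^1(\tau,T)}$ is bounded in terms of $\epsilon$ and $R(u,\theta)$. Indeed, (2.1) and Young's inequality give $\|az\|^2\le\epsilon\|z\|_{H^1}^2+C_\epsilon\|a\|_\ell^\ell\|z\|^2$. This covers every term of $E$ except $|u|$ when $N=3$. For that term, $u\in L^{5/2}(L^{15})$ by Sobolev's inequality, and

$$\|uz\|^2\le C\|u\|_{15}^2\|z\|^{8/5}\|z\|_{H^1}^{2/5}\le\epsilon\|z\|_{H^1}^2+C_\epsilon\|u\|_{15}^{5/2}\|z\|^2 .$$

The first lemma says that the Stokes pressure obeys the same inequality (2.1) as the velocity gradient.

**Lemma 2.1.** *Let $y\in D(A)$ and $-\Delta y=Ay+\nabla p$, with $\int_\Omega p=0$. Then $\|p\|_s\le C\|\nabla y\|^{2/\ell}\|Ay\|^{N/\ell}$.*

*Proof.* Let $\psi$ be smooth with mean zero. Solve $\Delta\chi=\psi$, $\partial_n\chi=0$, so that $\|\nabla\chi\|_{W^{1,s'}}\le C\|\psi\|_{s'}$. The integral $\int_\Omega\nabla y:\nabla^2\chi$ vanishes for solenoidal test fields, and hence for all $y\in V$. Therefore

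$$(p,\psi)=-(\nabla p,\nabla\chi)=(\Delta y,\nabla\chi)=\int_{\partial\Omega}\partial_ny\cdot\nabla\chi .$$

Let $r=2$ if $N=2$ and $r=20/9$ if $N=3$. The trace maps $W^{1,s'}(\Omega)$ into $L^{r'}(\partial\Omega)$, so $\|p\|_s\le C\|\nabla y\|_{L^r(\partial\Omega)}$. The $W^{1,1}$ trace inequality for $|z|^r$ and interpolation give

$$\|z\|^r_{L^r(\partial\Omega)}\le C\|z\|_{2r-2}^{r-1}\|z\|_{H^1}\le C\big(\|z\|^{2/\ell}\|z\|_{H^1}^{N/\ell}\big)^r .$$

It remains to take $z=\nabla y$. □

Next comes a standard chain rule. Let $T_n$ denote truncation at the levels $\pm n$.

**Lemma 2.2.** *Let $z\in Y$ be weakly continuous in $L^2(\Omega)$ and satisfy $z_t+b\cdot\nabla z-\operatorname{div}F=G$, with $b\in Y_\sigma$, $F\in L^2(Q_\tau)^N$ and $G\in L^1(Q_\tau)$. Let $S=T_n$ or $S=(T_n)^5$, and let $\Sigma(a)=\int_0^aS$. Then, for all $t\in[\tau,T]$,*

$$\int_\Omega\Sigma(z(t))+\int_\tau^t\!\!\int_\Omega F\cdot\nabla S(z)\le\int_\Omega\Sigma(z(\tau))+\int_\tau^t\!\!\int_\Omega G\,S(z).$$

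*Proof.* Extend $z$ to $t<\tau$ by $e^{(\tau-t)\Delta}z(\tau)$, using the Dirichlet Laplacian. On $(\tau-1,T)$ we have $z\in L^2(H^1_0)$ and $z_t\in L^2(H^{-1})+L^1(L^1)$. Mollify in time, multiply by $S(z^\epsilon)\in H_0^1\cap L^\infty$, and integrate over $(t_0,t)$ with $t_0<\tau$.

Along a subsequence, $S(z^\epsilon)\to S(z)$ boundedly a.e. and weakly in $L^2(H^1_0)$. The convective term in the limit is $\int b\cdot\nabla\Sigma(z)=0$. Letting $t_0\uparrow\tau$, we obtain equality for a.e. $t$. The convexity of $\Sigma$ and the weak continuity of $z$ give the inequality for all $t$. □

Let $d=(h,f)\in\mathcal X$ and $v\in L^2(Q_\tau)$. A *weak solution on $(\tau,T)$* is a pair $(u,\theta)\in\mathcal Y$, weakly continuous in $H\times L^2(\Omega)$, such that

$$
\begin{aligned}
&u_t+u\cdot\nabla u=\Phi:=\operatorname{div}(\nu(\theta)\nabla u)+\alpha\theta g+h&&\text{in }L^1(V'),\\
&\theta_t+u\cdot\nabla\theta-\operatorname{div}(k(\theta)\nabla\theta)=f+v&&\text{in }L^1(H^{-1}),
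\end{aligned}\tag{2.3}
$$

and such that the energy inequality holds:

$$\tfrac12\|u(t)\|^2-\tfrac12\|u(\tau)\|^2\le\int_\tau^t\langle\Phi,u\rangle\qquad\forall t\in[\tau,T].\tag{2.4}$$

**Proposition 2.3.** *(i) For every initial value in $H\times L^2(\Omega)$ there is a weak solution. Every weak solution satisfies*

$$\|\theta\|_Y\le C(\|\theta(\tau)\|+\|f+v\|_X),\qquad\|u\|_{Y_\sigma}\le C(\|u(\tau)\|+\|h\|_{X_\sigma}+\|\theta\|_Y).$$

*(ii) Let $d_n\to d$ in $\mathcal X$ and $v_n\rightharpoonup v$ in $L^2(Q_\tau)$. Let $(u_n,\theta_n)$ be corresponding weak solutions with a fixed initial value. Then a subsequence converges in $L^2(Q_\tau)$ to a weak solution for $(d,v)$ with that initial value.*

*Proof.* The first bound follows from Lemma 2.2 with $S=T_n$ and $n\to\infty$. The second follows from (2.4).

In (ii), the sequence is thus bounded in $\mathcal Y$, and its time derivative is bounded in $L^1(V'\times H^{-1})$. By [17, Corollary 4], a subsequence converges in $L^2(Q_\tau)$, a.e., and weakly-$*$ in $\mathcal Y$. Hence $\nu(\theta_n)^j\nabla u_n\rightharpoonup\nu(\theta)^j\nabla u$ in $L^2(Q_\tau)$ for $j=\frac12,1$, and $k(\theta_n)\nabla\theta_n\rightharpoonup k(\theta)\nabla\theta$. So (2.3) passes to the limit.

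The time derivatives are equi-integrable, because $d_n$ converges and the other terms are bounded in $L^{4/3}(V'\times H^{-1})$. Thus $(u_n(t),\theta_n(t))$ converges weakly for every $t$. Now (2.4) follows by lower semicontinuity.

The same argument, applied to spectral Galerkin approximations as in [14], gives existence. □

We shall also use the following two published results.

**Proposition 2.4** (Ekeland [7]). *Let $\psi:\mathcal X\to[0,\infty)$ be lower semicontinuous, $d_0\in\mathcal X$ and $K>0$. There is $d\in\mathcal X$ such that $\psi(d)+K\|d-d_0\|_{\mathcal X}\le\psi(d_0)$ and $\psi(d+e)\ge\psi(d)-K\|e\|_{\mathcal X}$ for all $e\in\mathcal X$.*

**Proposition 2.5** (Albritton, Brué and Colombo [1, Theorem 1.3(A)]). *There are a solenoidal field $U\in C_c^\infty(\mathbb R^3;\mathbb R^3)$, a number $\lambda$ with $\operatorname{Re}\lambda>0$, and a nonzero solenoidal field $\eta\in\bigcap_mH^m(\mathbb R^3;\mathbb C^3)$ such that*

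$$\lambda\eta-\tfrac12(1+x\cdot\nabla)\eta-\Delta\eta+\mathbb P(U\cdot\nabla\eta+\eta\cdot\nabla U)=0,$$

*where $\mathbb P$ is the Leray projection on $\mathbb R^3$.*

### 2.1. Technical Hypotheses.

- **(H1)** $\Omega\subset\mathbb R^N$, $N=2$ or $3$, is a bounded domain of class $C^2$, and $0<T<\infty$.
- **(H2)** $\nu,k\in C^1(\mathbb R)$ are bounded, have bounded derivatives, and satisfy $\nu,k\ge c_0>0$.
- **(H3)** $\alpha\in\mathbb R$, $g\in L^\infty(0,T;L^3(\Omega)^N)$, $u_0\in H$ and $\theta_0\in L^2(\Omega)$.
- **(H4)** $\alpha_1,\alpha_2\ge0$ and $\mu>0$. The sets $\omega_u,\omega_\theta$ are measurable, and $u_d,\theta_d$ are square integrable.
- **(H5)** $\mathcal U\subset L^2(Q)$ is nonempty, closed and convex.

## 3. Setting of the Problem and Existence of Optimal Solutions.

For $d=(h,f)\in\mathcal X$, let $\mathcal Q(d)$ be the set of triples $(u,\theta,v)$ such that $v\in\mathcal U$ and $(u,\theta)$ is a weak solution on $(0,T)$ with initial value $(u_0,\theta_0)$. This set is nonempty by Proposition 2.3. Our problem is

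$$\operatorname{val}(d)=\inf\{J(u,\theta,v):(u,\theta,v)\in\mathcal Q(d)\}.\tag{$P_d$}$$

**Theorem 3.1.** *Under (H1)–(H5), problem $(P_d)$ has an optimal solution for every $d\in\mathcal X$, and $\operatorname{val}$ is lower semicontinuous on $\mathcal X$.*

*Proof.* Let $d_n\to d$. Using one fixed control, we see that $\operatorname{val}(d_n)$ is bounded. Pass to a subsequence along which it tends to its lower limit, and choose $(u_n,\theta_n,v_n)\in\mathcal Q(d_n)$ with cost at most $\operatorname{val}(d_n)+1/n$.

Since $\mu>0$, a further subsequence of $v_n$ converges weakly to some $v\in\mathcal U$. Proposition 2.3(ii) gives $(u,\theta,v)\in\mathcal Q(d)$ with $J(u,\theta,v)\le\liminf\operatorname{val}(d_n)$. This proves lower semicontinuity, and the choice $d_n=d$ proves existence. □

## 4. First Order Optimality Conditions and Minimum Principle.

Let $\mathcal T_\tau$ be the space of smooth pairs $(w,\phi)$ on $[\tau,T]\times\overline\Omega$, with $\operatorname{div}w=0$, which vanish at $t=\tau$ and near $[\tau,T]\times\partial\Omega$. At any $(u,\theta)\in\mathcal Y$, the linearized operator

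$$
L(w,\phi)=\begin{pmatrix}w_t-\operatorname{div}\big(\nu(\theta)\nabla w+\nu'(\theta)\phi\nabla u\big)+u\cdot\nabla w+w\cdot\nabla u-\alpha\phi g\\[2pt] \phi_t-\operatorname{div}\big(k(\theta)\nabla\phi+k'(\theta)\phi\nabla\theta\big)+u\cdot\nabla\phi+w\cdot\nabla\theta\end{pmatrix}
$$

maps $\mathcal T_\tau$ into $L^2(V'\times H^{-1})$. Put $F_u=\alpha_1(u-u_d)1_{\omega_u}$ and $F_\theta=\alpha_2(\theta-\theta_d)1_{\omega_\theta}$. An *adjoint state on $(\tau,T)$* is a pair $(q,\zeta)\in L^2(\tau,T;V\times H_0^1)$ such that

$$\langle L(w,\phi),(q,\zeta)\rangle=(F_u,w)_{Q_\tau}+(F_\theta,\phi)_{Q_\tau}\qquad\forall(w,\phi)\in\mathcal T_\tau .\tag{4.1}$$

This is the weak form of the system

$$
\begin{cases}
-q_t-\operatorname{div}(\nu(\theta)\nabla q)-u\cdot\nabla q-\sum_ju_j\nabla q_j+\zeta\nabla\theta+\nabla\pi=F_u,\qquad\operatorname{div}q=0,\\
-\zeta_t-\operatorname{div}(k(\theta)\nabla\zeta)+k'(\theta)\nabla\theta\cdot\nabla\zeta-u\cdot\nabla\zeta+\nu'(\theta)\nabla u:\nabla q-\alpha g\cdot q=F_\theta,\\
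q=0,\ \ \zeta=0\ \text{ on }(\tau,T)\times\partial\Omega,\qquad q(T)=0,\ \ \zeta(T)=0 .
\end{cases}
$$

The *minimum principle on $(\tau,T)$* is the inequality

$$(\zeta+\mu v,\bar v-v)_{Q_\tau}\ge0\qquad\text{for all }\bar v\in\mathcal U\text{ with }\bar v=v\text{ for }t<\tau .\tag{4.2}$$

For $\tau=0$ it holds for all $\bar v\in\mathcal U$. We can now state the main result.

**Theorem 4.1.** *Assume (H1)–(H5).*

*(a) Let $N=2$ or $3$, $d_0\in\mathcal X$ and $K>0$. There is $d\in\mathcal X$ with*

$$\|d-d_0\|_{\mathcal X}\le\operatorname{val}(d_0)/K,\qquad\operatorname{val}(d)\le\operatorname{val}(d_0),$$

*such that every optimal solution of $(P_d)$ has an adjoint state on $(0,T)$ which satisfies $\|(q,\zeta)\|_{\mathcal Y}\le K$ and (4.2) with $\tau=0$.*

*(b) Let $N=2$ and $d=(h,f)\in\mathcal X$ with $f\in L^2(Q)$. Let $0<\tau<T$, or let $\tau=0$ and $\theta_0\in H_0^1(\Omega)$. Then every optimal solution of $(P_d)$ has exactly one adjoint state on $(\tau,T)$ in $Z\times Y$, and (4.2) holds.*

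*(c) Let $N=3$, $d\in\mathcal X$ and $0\le\tau<T$. The conclusion of (b) holds for every optimal solution of $(P_d)$ such that $\nabla u\in L^{5/2}(Q_\tau)$ and $\nabla\theta\in L^5(Q_\tau)$.*

The next theorem shows that one cannot always take $d=d_0$ in (a), however large $K$ is. It also shows that (b) is false for $N=3$, and that the exponent $5/2$ in (c) is sharp.

**Theorem 4.2.** *Assume (H1)–(H5) with $N=3$, $\nu(0)=1$, $\omega_u=\Omega$, $\alpha_1>0$, $u_0=0$, $\theta_0=0$, $\theta_d=0$ and $0\in\mathcal U$. Let $0<T_1<T$. Suppose either that all controls in $\mathcal U$ vanish for $t<T_1$, or that $\nu\equiv1$ and $g=0$.*

*Then there are a target $u_d\in L^2(Q)^3$ and a force $h$, smooth for $t\ne T_1$ and arbitrarily small in $L^1(L^2)\cap L^2(L^{6/5})$, such that $(P_{(h,0)})$ has exactly one optimal solution. This solution satisfies $\theta=0$ and $\nabla u\in L^r(Q)$ for all $r<5/2$, and it has no adjoint state on $(0,T)$.*

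**Remark 4.1.** Under the hypotheses of [3], each admissible control has a strong solution [3, Proposition 2.3]. This solution is of class $\mathcal R$, and by Lemma 4.7 below it is the only weak solution. So the problem of [3] is a case of $(P_d)$, to which (b) or (c) applies with $\tau=0$. Our adjoint variables have the opposite sign to theirs. In the report version of [3], the term $\alpha g\cdot q$ is omitted and the minimum principle is printed with the inequality reversed.

The proof of Theorem 4.1 needs five lemmas. The first two are used for part (a).

**Lemma 4.3.** *Let $(u,\theta,v)\in\mathcal Q(d)$, $(w,\phi)\in\mathcal T_0$ and $\xi\in\mathcal U-v$. For $0<\epsilon<1$ there is $e_\epsilon$ such that $(u+\epsilon w,\theta+\epsilon\phi,v+\epsilon\xi)\in\mathcal Q(d+e_\epsilon)$, and*

$$e_\epsilon/\epsilon\to L(w,\phi)-(0,\xi)\quad\text{in }L^2(V'\times H^{-1})\quad\text{as }\epsilon\to0 .$$

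*Proof.* Put $z=\epsilon w$, $\tilde u=u+z$ and $\tilde\theta=\theta+\epsilon\phi$. The new triple satisfies (2.3) with data $d+e_\epsilon$, where

$$
e_\epsilon=\begin{pmatrix}z_t+u\cdot\nabla z+z\cdot\nabla\tilde u-\operatorname{div}\big(\nu(\tilde\theta)\nabla\tilde u-\nu(\theta)\nabla u\big)-\epsilon\alpha\phi g\\[2pt] \epsilon\phi_t+\epsilon u\cdot\nabla\phi+z\cdot\nabla\tilde\theta-\operatorname{div}\big(k(\tilde\theta)\nabla\tilde\theta-k(\theta)\nabla\theta\big)-\epsilon\xi\end{pmatrix}.
$$

The quotient $(\nu(\tilde\theta)-\nu(\theta))/\epsilon$ is uniformly bounded and tends a.e. to $\nu'(\theta)\phi$, and likewise for $k$. Dominated convergence gives the stated limit.

It remains to check (2.4). The new right-hand side in (2.3) is $\tilde\Phi=\Phi+z_t+u\cdot\nabla z+z\cdot\nabla\tilde u$. Since $(z\cdot\nabla\tilde u,\tilde u)=(u\cdot\nabla z,z)=0$, we have

$$\langle\tilde\Phi,\tilde u\rangle=\langle\Phi,u\rangle+\big[\langle\Phi,z\rangle+(u\cdot\nabla z,u)+(z_t,u)\big]+(z_t,z).$$

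By (2.3), the bracket equals $\frac d{dt}(u,z)$. So in passing from $u$ to $\tilde u$, both sides of (2.4) change by the same amount, namely $(u(t),z(t))+\frac12\|z(t)\|^2$. □

**Lemma 4.4.** *Suppose that $\operatorname{val}$ is calm at $d$ with constant $K$, that is,*

$$\operatorname{val}(d+e)\ge\operatorname{val}(d)-K\|e\|_{\mathcal X}\qquad\forall e\in\mathcal X.\tag{4.3}$$

*Then every optimal solution of $(P_d)$ has an adjoint state on $(0,T)$ which satisfies $\|(q,\zeta)\|_{\mathcal Y}\le K$ and (4.2) with $\tau=0$.*

*Proof.* For $x=(w,\phi,\xi)$ in the convex set $\mathcal C=\mathcal T_0\times(\mathcal U-v)$, put

$$\Lambda x=L(w,\phi)-(0,\xi),\qquad j(x)=(F_u,w)_Q+(F_\theta,\phi)_Q+\mu(v,\xi)_Q .$$

Lemma 4.3 and (4.3) give

$$J\big((u,\theta,v)+\epsilon x\big)\ge\operatorname{val}(d+e_\epsilon)\ge J(u,\theta,v)-K\|e_\epsilon\|_{\mathcal X}.$$

Dividing by $\epsilon$ and letting $\epsilon\to0$, we get $j(x)+K\|\Lambda x\|_{\mathcal X}\ge0$ on $\mathcal C$. Since $0\in\mathcal C$, the function

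$$\psi(e)=\inf_{x\in\mathcal C}\big\{j(x)+K\|\Lambda x-e\|_{\mathcal X}\big\}$$

vanishes at $e=0$. It is convex and $K$-Lipschitz on $\mathcal X$. By the Hahn–Banach theorem it has a subgradient $(q,\zeta)\in\mathcal Y$ at $0$, of norm at most $K$. Thus

$$\langle\Lambda x,(q,\zeta)\rangle\le\psi(\Lambda x)\le j(x)\qquad\forall x\in\mathcal C.$$

The choices $x=\pm(w,\phi,0)$ give (4.1), and the choice $x=(0,0,\bar v-v)$ gives (4.2). □

We turn to the lemmas for (b) and (c). Given two pairs $(u,\theta)$ and $(\hat u,\hat\theta)$ in $\mathcal Y$, define the bounded functions

$$\hat\nu=\nu(\hat\theta),\quad\hat k=k(\hat\theta),\quad\beta=\int_0^1\nu'\big(\theta+a(\hat\theta-\theta)\big)\,da,\quad\gamma=\int_0^1k'\big(\theta+a(\hat\theta-\theta)\big)\,da,$$

and the operator

$$\mathcal Dy=-\operatorname{div}(\hat\nu\nabla y)-\hat u\cdot\nabla y-\textstyle\sum_ju_j\nabla y_j .$$

For $\xi\in L^2(Q_\tau)$, consider the following linear problem for $(w,\phi)\in L^2(H)\times Y$:

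$$
\begin{cases}
(w,-y_t+\mathcal Dy)_{Q_\tau}+(\phi,\beta\nabla u:\nabla y-\alpha g\cdot y)_{Q_\tau}=0,\\
\phi_t-\operatorname{div}(\hat k\nabla\phi+\gamma\phi\nabla\theta)+\hat u\cdot\nabla\phi+w\cdot\nabla\theta=\xi,\qquad\phi(\tau)=0 .
\end{cases}\tag{4.4}
$$

The first line is required for all finite sums $y=\sum c_j(t)e_j$ with $c_j\in H^1(\tau,T)$ and $c_j(T)=0$. For these sums $\nabla y$ is bounded, so $\mathcal Dy\in L^2(Q_\tau)$.

Suppose that both pairs solve (2.3) with the same $d$ and the same value at $\tau$, and with controls $v$ and $\hat v$. Then $(w,\phi)=(\hat u-u,\hat\theta-\theta)$ solves (4.4) with $\xi=\hat v-v$. To see this, subtract the equations, use

$$\hat\nu\nabla\hat u-\nu(\theta)\nabla u=\hat\nu\nabla w+\beta\phi\nabla u,\qquad\hat u\cdot\nabla\hat u-u\cdot\nabla u=\hat u\cdot\nabla w+w\cdot\nabla u$$

and the analogous identities for the temperature, and integrate by parts.

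**Lemma 4.5.** *Let both pairs be of class $\mathcal R$ on $(\tau,T)$, and let $F_1\in L^2(Q_\tau)^N$ and $F_2\in X$. There is a unique $(q,\zeta)\in Z\times Y$ such that*

$$
\begin{cases}
-q_t+P(\mathcal Dq+\zeta\nabla\theta)=PF_1,\qquad q(T)=0,\\
-\zeta_t-\operatorname{div}(\hat k\nabla\zeta)+\gamma\nabla\theta\cdot\nabla\zeta-\hat u\cdot\nabla\zeta+\beta\nabla u:\nabla q-\alpha g\cdot q=F_2,\qquad\zeta(T)=0 .
\end{cases}\tag{4.5}
$$

*Every solution of (4.4) satisfies*

$$(F_1,w)_{Q_\tau}+\langle F_2,\phi\rangle=(\zeta,\xi)_{Q_\tau},\tag{4.6}$$

$$\|w\|_{L^2(Q_\tau)}+\|\phi\|_Y\le C\|\xi\|_{L^2(Q_\tau)},\tag{4.7}$$

*where $C$ depends on the two pairs only through a bound for $R(u,\theta)+R(\hat u,\hat\theta)$.*

*Proof.* Let $E$ be the sum of the weights of the two pairs. For $(q,\zeta)\in Z\times Y$, (2.2) shows that $\mathcal Dq$, $\zeta\nabla\theta$ and $\hat u\zeta$ lie in $L^2(Q_\tau)$. Hölder's inequality shows that $\nabla\theta\cdot\nabla\zeta$ and $\nabla u:\nabla q$ lie in $L^{s'}(Q_\tau)$. All these terms depend continuously on $(q,\zeta)$. In particular, (4.5) implies $\zeta_t\in X$.

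We first prove an a priori estimate. Write $-\Delta q=Aq+\nabla p$ with $\int_\Omega p=0$. Since $\nabla(\hat\nu p)$ is orthogonal to $Aq$,

$$(-\operatorname{div}(\hat\nu\nabla q),Aq)=(\hat\nu Aq,Aq)-(p\nabla\hat\nu+\nabla\hat\nu\cdot\nabla q,Aq).$$

Multiply the two equations by $Aq$ and $\zeta$, respectively, and add. Young's inequality gives

$$
\begin{aligned}
-\frac d{dt}\big(\|\nabla q\|^2&+\|\zeta\|^2\big)+c_0\big(\|Aq\|^2+\|\nabla\zeta\|^2\big)\\
&\le C\big(\|E\nabla q\|^2+\|E\zeta\|^2+\|p\nabla\hat\theta\|^2+\|\nabla q\|^2+\|\zeta\|^2+\|F_1\|^2\big)+2|\langle F_2,\zeta\rangle| .
\end{aligned}
$$

The first two terms on the right are controlled by (2.2). For the third, Lemma 2.1 gives

$$\|p\nabla\hat\theta\|^2\le\|p\|_s^2\|\nabla\hat\theta\|_\ell^2\le\epsilon\|Aq\|^2+C_\epsilon\|\nabla\hat\theta\|_\ell^\ell\|\nabla q\|^2 .$$

Gronwall's lemma, and then the equation for $q_t$, yield

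$$\|q\|_Z+\|\zeta\|_Y\le C\big(\|F_1\|_{L^2(Q_\tau)}+\|F_2\|_X\big).\tag{4.8}$$

This proves uniqueness. The same computation is valid for the Galerkin approximations built on the eigenfunctions of $A$ and of the Dirichlet Laplacian. Since the system is linear, a weak limit of these approximations is a solution.

Now let $(w,\phi)$ solve (4.4). The spectral projections of $q$ are admissible choices of $y$, and they converge to $q$ in $Z$. Hence

$$(w,F_1)_{Q_\tau}=\int_{Q_\tau}\zeta\,w\cdot\nabla\theta-\int_{Q_\tau}\phi\,(\beta\nabla u:\nabla q-\alpha g\cdot q).$$

We have $\phi\nabla\theta,\ \hat u\phi\in L^2(Q_\tau)$ and $w\cdot\nabla\theta\in L^{s'}(Q_\tau)$, so $\phi_t\in X$. We may therefore test the equation for $\phi$ with $\zeta$, test the equation for $\zeta$ with $\phi$, and subtract. This shows that the right-hand side above equals $(\xi,\zeta)_{Q_\tau}-\langle F_2,\phi\rangle$, which is (4.6). As $F_1$ and $F_2$ are arbitrary, (4.6) and (4.8) imply (4.7). □

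**Lemma 4.6.** *Let $N=2$ and $f\in L^2(Q)$. Let $(u,\theta)\in\mathcal Y$ solve the second equation of (2.3) on $(\tau,T)$, with $\theta$ weakly continuous in $L^2(\Omega)$ and $\theta(\tau)\in H^1_0(\Omega)$. Then $\theta(t)\in H_0^1(\Omega)$ for all $t\in[\tau,T]$, and $R(u,\theta)$ is bounded in terms of $\|u\|_{Y_\sigma}$, $\|\nabla\theta(\tau)\|$ and $\|f+v\|_{L^2(Q_\tau)}$.*

*Proof.* Let $\kappa(a)=\int_0^ak$ and $c=k\circ\kappa^{-1}$. Consider

$$\Theta_t+u\cdot\nabla\Theta=c(\Theta)(\Delta\Theta+f+v),\qquad\Theta|_{\partial\Omega}=0,\qquad\Theta(\tau)=\kappa(\theta(\tau)).$$

Test its spectral Galerkin approximation with $-\Delta\Theta$. By (2.1),

$$\frac d{dt}\|\nabla\Theta\|^2+c_0\|\Delta\Theta\|^2\le C\|u\|_4^4\|\nabla\Theta\|^2+C\|f+v\|^2 .$$

So the approximations are bounded in $L^\infty(H^1_0)\cap L^2(H^2)$, and their time derivatives are bounded in $L^2(Q_\tau)$. By compactness we obtain a solution with the same bounds.

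The function $\tilde\theta=\kappa^{-1}(\Theta)$ solves the same equation as $\theta$, with the same initial value. It also has the asserted properties; in particular $\nabla\tilde\theta\in L^4(Q_\tau)$. Apply Lemma 2.2 to $z=\theta-\tilde\theta$, with $S=T_n$ and $n\to\infty$. We get

$$\tfrac12\|z(t)\|^2+c_0\int_\tau^t\|\nabla z\|^2\le C\int_\tau^t\|z\nabla\tilde\theta\|\,\|\nabla z\| .$$

By (2.2) and Gronwall's lemma, $z=0$. □

**Lemma 4.7.** *Let $(u,\theta)\in\mathcal Y$ be weakly continuous and solve (2.3) on $(\tau,T)$ with control $v$. If $N=2$, assume that $f\in L^2(Q)$ and $\theta(\tau)\in H^1_0(\Omega)$. If $N=3$, assume that $(u,\theta)$ is of class $\mathcal R$. There is $C$ with the following property. If $\|\xi\|_{L^2(Q_\tau)}\le1$ and $(\hat u,\hat\theta)$ is any weak solution on $(\tau,T)$ with control $v+\xi$, the same $d$ and the same value at $\tau$, then*

$$\|\hat u-u\|_{L^2(Q_\tau)}+\|\hat\theta-\theta\|_Y\le C\|\xi\|_{L^2(Q_\tau)} .$$

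*Proof.* If $N=2$, Proposition 2.3 and Lemma 4.6 show that both pairs are of class $\mathcal R$, with uniform bounds. The claim is then (4.7).

Let $N=3$. Put $w=\hat u-u$ and $\phi=\hat\theta-\theta$, and let $E$ be the weight of $(u,\theta)$ alone. Write $O_t=(\tau,t)\times\Omega$ and $M(t)=\|\xi-w\cdot\nabla\theta\|_{L^2(O_t)}$. By (2.2),

$$M(t)^2\le2\|\xi\|^2_{L^2(Q_\tau)}+2\int_\tau^t\|Ew\|^2<\infty .\tag{4.9}$$

*Step 1: the temperature.* Apply Lemma 2.2 to the second equation of (4.4), with $S=(T_n)^5$, and put $y=(T_n\phi)^3$. We have $\Sigma(\phi)\ge y^2/6$, $|S(\phi)|=|y|^{5/3}$ and

$$(\hat k\nabla\phi+\gamma\phi\nabla\theta)\cdot\nabla S(\phi)=\tfrac59\hat k|\nabla y|^2+\tfrac53\gamma\,y\,\nabla\theta\cdot\nabla y .$$

Hence, for $\tau\le t'\le t$,

$$\|y(t')\|^2+\int_\tau^{t'}\|\nabla y\|^2\le C\int_\tau^{t'}\|Ey\|^2+CM(t)\|y\|_{L^{10/3}(O_t)}^{5/3}.$$

By (2.2), Gronwall's lemma and (2.1), $\|y\|^2_{L^{10/3}(O_t)}\le CM(t)\|y\|^{5/3}_{L^{10/3}(O_t)}$. This says that $\|T_n\phi\|_{L^{10}(O_t)}\le CM(t)$. Letting $n\to\infty$, we obtain

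$$\|\phi\|_{L^{10}(O_t)}\le CM(t).\tag{4.10}$$

The same argument with $S=T_n$ gives $\|\phi\|_Y\le CM(T)$.

*Step 2: the velocity.* By (2.2), $u\otimes u\in L^2(Q_\tau)$. Thus $u_t\in X_\sigma$, and $u$ satisfies (2.4) with equality. Let $\hat\Phi$ be the right-hand side in (2.3) for $(\hat u,\hat\theta)$.

Test the equation for $\hat u$ with time mollifications of $u$, extended by reflection. These converge to $u$ in $C(H)\cap L^2(V)$, their time derivatives converge in $X_\sigma$, and their gradients converge in $L^{5/2}(Q_\tau)$. Since $\hat u\otimes\hat u\in L^{5/3}(Q_\tau)$, we can pass to the limit and obtain

$$(\hat u(t),u(t))-\|u(\tau)\|^2=\int_\tau^t\big[\langle\Phi,\hat u\rangle+\langle\hat\Phi,u\rangle+(w\cdot\nabla u,\hat u)\big].$$

Subtract this from the sum of the two energy relations, and use $(w\cdot\nabla u,u)=0$. The result is

$$\tfrac12\|w(t)\|^2+\int_{O_t}\hat\nu|\nabla w|^2\le\int_{O_t}\big[-\beta\phi\nabla u:\nabla w+\alpha\phi\,g\cdot w-(w\cdot\nabla u)\cdot w\big].$$

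Now $\|\phi\nabla u\|_{L^2(O_t)}\le\|\phi\|_{L^{10}(O_t)}\|\nabla u\|_{L^{5/2}(Q_\tau)}$ and $|(\phi g,w)|\le C\|\phi\|\,\|\nabla w\|$. With (4.9) and (4.10), we arrive at

$$\|w(t)\|^2+\int_\tau^t\|\nabla w\|^2\le C\|\xi\|_{L^2(Q_\tau)}^2+C\int_\tau^t\|Ew\|^2 .$$

By (2.2) and Gronwall's lemma, $\|w\|_{Y_\sigma}\le C\|\xi\|_{L^2(Q_\tau)}$. Then $M(T)\le C\|\xi\|_{L^2(Q_\tau)}$ by (4.9), and Step 1 gives the bound for $\phi$. □

### 4.1. Proof of Theorem 4.1.

*Part (a).* By Theorem 3.1, Proposition 2.4 applies to $\operatorname{val}$. It gives a point $d$ satisfying (4.3) and $\operatorname{val}(d)+K\|d-d_0\|_{\mathcal X}\le\operatorname{val}(d_0)$. Since $\operatorname{val}\ge0$, the two stated inequalities follow. Lemma 4.4 provides the adjoint state.

*Parts (b) and (c).* Let $(u,\theta,v)$ be optimal. In case (b) with $\tau>0$, choose $\tau'\in(0,\tau)$ with $\theta(\tau')\in H_0^1(\Omega)$, and apply Lemma 4.6 on $(\tau',T)$. If $\tau=0$, apply it on $(0,T)$. In all cases, $(u,\theta)$ is therefore of class $\mathcal R$ on $(\tau,T)$ and satisfies the assumptions of Lemma 4.7.

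Let $(q,\zeta)$ solve (4.5) with $(\hat u,\hat\theta)=(u,\theta)$, $F_1=F_u$ and $F_2=F_\theta$. Integration by parts shows that, within $Z\times Y$, this problem is equivalent to (4.1). So $(q,\zeta)$ is the unique adjoint state in that class.

To prove (4.2), let $\bar v\in\mathcal U$ agree with $v$ for $t<\tau$, and put $\xi=\bar v-v$. For small $\epsilon>0$, choose a weak solution $(u_\epsilon,\theta_\epsilon)$ on $(\tau,T)$ with control $v+\epsilon\xi$ and initial value $(u(\tau),\theta(\tau))$. Extend it by $(u,\theta)$ on $[0,\tau]$. The two energy inequalities add up, so $(u_\epsilon,\theta_\epsilon,v+\epsilon\xi)\in\mathcal Q(d)$.

By Lemma 4.7, the quotients $(w_\epsilon,\phi_\epsilon)=(u_\epsilon-u,\theta_\epsilon-\theta)/\epsilon$ are bounded in $L^2(H)\times Y$. Along a sequence $\epsilon\to0$, they converge weakly-$*$ to some $(w,\phi)$. Moreover $u_\epsilon\to u$ in $L^2(Q_\tau)$, and $\theta_\epsilon\to\theta$ in $Y$ and a.e.

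The quotients solve (4.4) with $(\hat u,\hat\theta)=(u_\epsilon,\theta_\epsilon)$. The coefficients $\hat\nu,\hat k,\beta,\gamma$ converge boundedly a.e. to $\nu(\theta),k(\theta),\nu'(\theta),k'(\theta)$, and $\nabla\hat\nu\to\nabla\nu(\theta)$ in $L^2(Q_\tau)$. So, for fixed test functions, each term of (4.4) pairs a weakly convergent sequence of $L^2(Q_\tau)$ with a strongly convergent one. It follows that $(w,\phi)$ solves (4.4) with $(\hat u,\hat\theta)=(u,\theta)$.

Finally, optimality and (4.6) give

$$
\begin{aligned}
0\le\lim\frac{J(u_\epsilon,\theta_\epsilon,v+\epsilon\xi)-J(u,\theta,v)}\epsilon&=(F_u,w)_{Q_\tau}+(F_\theta,\phi)_{Q_\tau}+\mu(v,\xi)_{Q_\tau}\\&=(\zeta+\mu v,\xi)_{Q_\tau}. \qquad\square
\end{aligned}
$$

### 4.2. Proof of Theorem 4.2.

We may assume that $0\in\Omega$. We first construct small smooth flows at which the linearized equation amplifies a force by an arbitrarily large factor.

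**Lemma 4.8.** *There are $c,C>0$ with the following property. For every sufficiently small $r>0$ there exist a solenoidal field $B\in C_c^\infty((0,3r^2)\times\Omega)$ and a field $w$ with $(w,0)\in\mathcal T_0$, vanishing near $t=0$, such that*

$$\|B\|_{Y_\sigma}+\|B_t-\Delta B+B\cdot\nabla B\|_{L^1(L^2)\cap L^2(L^{6/5})}\le Cr^{1/2},\tag{4.11}$$

$$\|w_t-\Delta w+B\cdot\nabla w+w\cdot\nabla B\|_{L^2(0,T;V')}\le Cr^2,\qquad\|w\|_{L^2((0,r^2)\times\Omega)}\ge c\,r^{3/2}.\tag{4.12}$$

*Moreover, $\int_Q|\nabla B|^a\le C_ar^{5-2a}$ for $1\le a<5/2$.*

*Proof. Step 1: a solution in the whole space.* Take $U,\lambda,\eta$ from Proposition 2.5. Multiplying $\eta$ by $i$ if necessary, we may assume $\operatorname{Re}\eta\ne0$. Let $\rho:\mathbb R\to[0,1]$ be smooth, with $\rho=1$ on $(-\infty,1]$ and $\rho=0$ on $[2,\infty)$. Put

$$b(t,x)=\rho(t)\,t^{-1/2}U(x/\sqrt t),\qquad W(t,x)=t^{-1/2}\operatorname{Re}\big(t^\lambda\eta(x/\sqrt t)\big)\quad(0<t\le1).$$

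The eigenvalue equation says that, for $0<t\le1$,

$$W_t-\Delta W+\mathbb P\operatorname{div}(b\otimes W+W\otimes b)=0 .\tag{4.13}$$

Continue $W$ to $t>1$ by solving this linear equation. Then $W$ is smooth for $t>0$ with values in every $H^m(\mathbb R^3)$. Also $W(1)\ne0$, and $\|W(t)\|_{L^2}\le Ct^{1/4}$ for $t\le2$.

The rescaled fields $(b_r,W_r)(t,x)=r^{-1}(b,W)(t/r^2,x/r)$ also satisfy (4.13). The tensor $G=b_r\otimes W_r+W_r\otimes b_r$ is supported in $\{t\le2r^2,\ |x|\le Cr\}$, and

$$\|G(t)\|_{L^1}\le Cr,\qquad\|G(t)\|_{L^2}\le Ct^{-1/4}.\tag{4.14}$$

On $\mathbb R^3$, define

$$p=(-\Delta)^{-1}\operatorname{div}\operatorname{div}G,\qquad\Gamma=(-\Delta)^{-1}\operatorname{curl}\operatorname{div}G,\qquad\Psi(t)=-\int_0^te^{(t-t')\Delta}\Gamma(t')\,dt' .$$

Then $\operatorname{curl}\Gamma=\mathbb P\operatorname{div}G=\operatorname{div}G+\nabla p$. Since $W_r(t)\to0$ in $L^2$ as $t\to0$, Duhamel's formula gives $W_r=\operatorname{curl}\Psi$. The map $G\mapsto\Gamma$ is bounded on $L^2$, so $\|\Psi(t)\|_{L^2}\le Ct^{3/4}$.

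*Step 2: truncation in space.* Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ on a ball $\{|x|\le2r_1\}$. Let $r$ be so small that $b_r$, and hence $G$, is supported in $\{|x|\le r_1\}$. The field $z=\operatorname{curl}(\chi\Psi)$ equals $W_r$ on the larger ball. A direct computation gives

$$z_t-\Delta z+b_r\cdot\nabla z+z\cdot\nabla b_r+\nabla(\chi p)=p\nabla\chi-\nabla\chi\times\Gamma-\operatorname{curl}\big(2\nabla\chi\cdot\nabla\Psi+\Psi\Delta\chi\big).\tag{4.15}$$

The right-hand side is supported at distance at least $r_1$ from the support of $G$. By the classical Oseen bounds, the kernel of $\nabla^je^{t\Delta}\nabla^2(-\Delta)^{-1}$ is bounded by $C_j|x|^{-3-j}$ for $x\ne0$, uniformly in $t\ge0$. So the right-hand side of (4.15) is pointwise at most

$$C\|G(t)\|_{L^1}+C\int_0^t\|G\|_{L^1}.$$

By (4.14), its norm in $L^2(Q)$ is at most $Cr^2$.

*Step 3: truncation in time.* Let $\sigma=1-\rho$ and $0<\delta\le r^2/4$. Put

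$$B=\sigma(2t/\delta)\,b_r,\qquad w=\sigma(t/\delta)\,z .$$

We have $B=b_r$ wherever $w\ne0$. Modulo a gradient, the residual in (4.12) is therefore $\sigma(t/\delta)$ times the right-hand side of (4.15), plus $\delta^{-1}\sigma'(t/\delta)z$.

Since $\|z(t)\|_{V'}\le C\|\Psi(t)\|_{L^2}\le Ct^{3/4}$, this last term has norm at most $C\delta^{1/4}$ in $L^2(V')$. We take $\delta=r^8$ and obtain the first inequality in (4.12). For the second,

$$\|w\|_{L^2((0,r^2)\times\Omega)}\ge r^{3/2}\|W\|_{L^2((1/2,1)\times\{|x|<2r_1/r\})}\ge c\,r^{3/2}.$$

Finally, $B=\vartheta(t)\,t^{-1/2}U(x/\sqrt t)$, where $|\vartheta|\le1$, $|\vartheta'|\le C/t$, and $\vartheta=0$ for $t\ge2r^2$. Thus $B$ is supported in $\{|x|\le C\sqrt t\}$, and

$$|B|\le Ct^{-1/2},\qquad|\nabla B|\le Ct^{-1},\qquad|B_t-\Delta B+B\cdot\nabla B|\le Ct^{-3/2}.$$

Integrating these bounds gives (4.11) and the last assertion. □

We now prove the theorem. Fix a small $\epsilon>0$ and let $t_j=(1-2^{-j})T_1$ for $j\ge1$. Let $B_j,w_j$ be the fields of Lemma 4.8 for $r=r_j$, translated in time by $t_j$ and extended by zero for $t<t_j$. We choose $r_j$ inductively, so small that

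$$3r_j^2\le t_{j+1}-t_j,\qquad r_j^{1/2}\le2^{-j}\epsilon,\qquad r_j^{1/2}\|w_i\|_{L^\infty(Q)}\le2^{-j}r_i^2\quad\text{for all }i<j .$$

Set

$$u=\sum_jB_j,\qquad h=\sum_j\big(\partial_tB_j-\Delta B_j+B_j\cdot\nabla B_j\big).$$

The terms have disjoint time supports. By (4.11), the first series converges in $Y_\sigma$. The second converges in $L^1(L^2)\cap L^2(L^{6/5})$, where $h$ has norm at most $C\epsilon$. So $(u,0,0)\in\mathcal Q((h,0))$, with equality in (2.4). Also $u=0$ for $t\ge T_1$, and $\nabla u\in L^a(Q)$ for every $a<5/2$.

Let $L$ be the linearization at $(u,0)$. The second component of $L(w_i,0)$ is zero. In the first, the fields $B_j$ with $j<i$ do not meet the support of $w_i$. Each $B_j$ with $j>i$ contributes $\operatorname{div}(B_j\otimes w_i+w_i\otimes B_j)$, whose norm in $L^2(V')$ is at most $C2^{-j}r_i^2$. By (4.12),

$$\|L(w_i,0)\|_{L^2(V'\times H^{-1})}\le Cr_i^2,\qquad\|w_i\|_{L^2((0,T_1)\times\Omega)}\ge c\,r_i^{3/2}.\tag{4.16}$$

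The sequence $r_i^{-2}w_i$ is thus unbounded in $L^2((0,T_1)\times\Omega)$. By the uniform boundedness principle, there is $F\in L^2(Q)^3$, vanishing for $t>T_1$, such that

$$\sup_ir_i^{-2}|(F,w_i)_Q|=\infty .\tag{4.17}$$

We take $u_d=u-F$.

Let $(\hat u,\hat\theta,\hat v)$ be any admissible triple. If the controls vanish for $t<T_1$, then $\hat\theta=0$ there by Proposition 2.3. If instead $\nu\equiv1$ and $g=0$, the equation for $\hat u$ does not involve $\hat\theta$. In either case, $(\hat u,0)$ is a weak solution with zero control on $(0,T')$ for every $T'<T_1$. Since $u$ is smooth on $[0,T']$, Lemma 4.7 on that interval gives $\hat u=u$ for $t<T_1$. Therefore

$$J(\hat u,\hat\theta,\hat v)\ge J(u,0,0)+\frac{\alpha_1}2\|\hat u\|^2_{L^2(Q_{T_1})}+\frac\mu2\|\hat v\|^2_{L^2(Q)} .$$

As $\hat v=0$ forces $\hat\theta=0$, the triple $(u,0,0)$ is the only optimal solution.

If it had an adjoint state on $(0,T)$, then (4.1) and (4.16) would give $\alpha_1|(F,w_i)_Q|\le Cr_i^2\|q\|_{L^2(V)}$ for all $i$. This contradicts (4.17). □

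## 5. Extensions and Remarks.

*Pointwise constraints and localized controls.* Let $\mathcal U=\{v\in L^2(Q):v_-\le v\le v_+\}$ be nonempty, where $v_\pm$ are measurable and may be infinite. Controls localized in a set $\omega_c$ correspond to $v_\pm=0$ outside $\omega_c$. In this case (4.2) is equivalent to

$$v=\min\{v_+,\max\{v_-,-\zeta/\mu\}\}\qquad\text{a.e. in }Q_\tau .$$

In other words, $v(t,x)$ minimizes $a\mapsto\frac\mu2a^2+\zeta(t,x)a$ over the admissible values, which is Pontryagin's principle in pointwise form. In case (b), the adjoint states for different $\tau$ agree by uniqueness. So the formula holds a.e. in all of $Q$, even when $\theta_0$ is only in $L^2(\Omega)$.

*Arbitrary data.* Let $d_0\in\mathcal X$, let $d_K$ be given by Theorem 4.1(a), and let $(u_K,\theta_K,v_K)$ be optimal for $d_K$. As $K\to\infty$, we have $d_K\to d_0$ and $\operatorname{val}(d_K)\le\operatorname{val}(d_0)$. The proof of Theorem 3.1 shows that a subsequence converges weakly to an optimal solution of $(P_{d_0})$, and that the states converge strongly in $L^2(Q)$. The costs also converge, so the controls converge strongly too. Thus, for all data, at least one optimal solution is a strong $L^2$ limit of solutions of exact optimality systems.

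*What remains open.* The data produced in (a) belong to $\mathcal X$, and may be rough even when $d_0$ is smooth. We do not know whether density holds in smoother spaces, or whether the exponent $5$ for $\nabla\theta$ in (c) is sharp. In the example of Theorem 4.2, the control does not affect the velocity before $T_1$, and what fails is the existence of the velocity multiplier $q$. The example does not settle the case $N=3$, $\mathcal U=L^2(Q)$ with nonzero buoyancy.

## References

[1] D. Albritton, E. Brué, M. Colombo, Non-uniqueness of Leray solutions of the forced Navier–Stokes equations, Ann. of Math. 196, pp. 415–455, 2022.

[2] H. Beirão da Veiga, A new regularity class for the Navier–Stokes equations in $\mathbb R^n$, Chinese Ann. Math. Ser. B 16, pp. 407–412, 1995.

[3] J.L. Boldrini, E. Fernández-Cara, M.A. Rojas-Medar, A mathematical analysis of an optimal control problem for a generalized Boussinesq model for viscous incompressible flows, Research Report 53, IMECC-UNICAMP, 2005 (our numbering refers to this version). See also: An optimal control problem for a generalized Boussinesq model: the time dependent case, Rev. Mat. Complut. 20, pp. 339–366, 2007.

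[4] J.F. Bonnans, E. Casas, An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities, SIAM J. Control Optim. 33, pp. 274–298, 1995.

[5] E. Casas, K. Chrysafinos, Analysis of the velocity tracking control problem for the 3D evolutionary Navier–Stokes equations, SIAM J. Control Optim. 54, pp. 99–128, 2016.

[6] F.H. Clarke, A new approach to Lagrange multipliers, Math. Oper. Res. 1, pp. 165–174, 1976.

[7] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47, pp. 324–353, 1974.

[8] A.V. Fursikov, Optimal Control of Distributed Systems. Theory and Applications, American Mathematical Society, Providence, 2000.

[9] A. Giorgini, M. Grasselli, H. Wu, On the mass-conserving Allen–Cahn approximation for incompressible binary fluids, J. Funct. Anal. 283, 2022; arXiv:2005.07236.

[10] W. Gong, D. Liang, X. Luo, C. Ye, Analysis of Robin-boundary control for the Boussinesq equations, arXiv:2603.01600, 2026.

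[11] Z. He, X. Liao, On the two-dimensional Boussinesq equations with temperature-dependent thermal and viscosity diffusions in general Sobolev spaces, arXiv:2107.04489, 2021.

[12] N. Jork, J.S.H. Simon, Analysis of unregularized optimal control problems constrained by the Boussinesq system, arXiv:2402.06873, 2024.

[13] J.L. Lions, Control of Distributed Singular Systems, Gauthier-Villars, Paris, 1985.

[14] S.A. Lorca, J.L. Boldrini, The initial value problem for a generalized Boussinesq model, Nonlinear Anal. 36, pp. 457–480, 1999.

[15] U. Manna, M.T. Mohan, S. Satpathi, Optimal control of the 2D Boussinesq equations with finite codimension constraints, arXiv:2610.33828, 2026.

[16] J. Serrin, The initial value problem for the Navier–Stokes equations, in Nonlinear Problems, University of Wisconsin Press, Madison, pp. 69–98, 1963.

[17] J. Simon, Compact sets in the space $L^p(0,T;B)$, Ann. Mat. Pura Appl. 146, pp. 65–96, 1987.

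[18] R. Temam, Navier–Stokes Equations. Theory and Numerical Analysis, North-Holland, Amsterdam, 1977.
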